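# Broyden's Method with the Li–Fukushima Line Search Can Take Exponentially Many Iterations in Dimension Four

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the worst-case number of iterations of Broyden's method with the derivative-free line search of Li and Fukushima. The Jacobian, its inverse and its Lipschitz constant are bounded by a fixed, sufficiently large constant, and $D$ denotes the initial residual. When the tolerances of the line search satisfy $\eta_k=O(k^{-2})$, we construct mappings on $R^4$ for which the method, started from the exact Jacobian, needs $e^{cD}$ iterations to bring the residual below one. We also prove an upper bound $e^{CD}$. Damped Newton's method needs only $O(D)$ iterations. The exponential lower bound also holds for exact line search, in the sense of the first local minimizer of the residual norm. On the other hand, changing one term of the line search test gives an $O(D^2)$ iteration bound with the same update.

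**Key words:** Broyden's method, derivative-free line search, iteration complexity, exponential lower bound

**Abbreviated title:** Complexity of Broyden's Method

**AMS subject classification:** 65H10, 65Y20, 90C53

## 1. Introduction

Given a continuously differentiable mapping $F:R^n\to R^n$ with Jacobian $F'$, we are concerned with the equation

$$F(x)=0. \tag{1.1}$$

The standard quasi-Newton method for (1.1) is that of Broyden [2]. Its directions need not be descent directions for $\|F\|$, which makes it hard to globalize. Griewank [4] proved global convergence with a derivative-free line search. Li and Fukushima [7] gave a line search that is always well defined, and proved global and superlinear convergence when $F'$ is nonsingular and Lipschitz continuous on a bounded level set.

These theorems give no iteration count, as Jiang and Mokhtari [6] point out. Explicit rates for Broyden's method are known near a solution [8], and global rates are known for a different update on monotone equations [6]. Methods that use the Jacobian are better understood. If $F'$ is uniformly nonsingular and Lipschitz continuous, damped Newton and Gauss–Newton methods reach the region of fast convergence in $O(D)$ iterations, where $D=\|F(x_0)\|$ [11, 12]. Yudin and Gasnikov [15] prove a lower bound of order $D$ for methods of Gauss–Newton type on underdetermined systems. We know of no corresponding bound, upper or lower, for the method of [7].

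This paper shows that Broyden's method can be exponentially slower than Newton's method. Suppose that $\|F'\|$, $\|F'^{-1}\|$ and the Lipschitz constant of $F'$ are at most $M$ on the whole space. We prove the following, with constants independent of $D$.

- With the line search of [7], the residual falls below one within $e^{CD}$ iterations (Theorem 2.1).
- For any parameters of that line search with $\eta_k=O(k^{-2})$, and $M$ large enough, $e^{cD}$ iterations may be needed. This happens with $n=4$ and $B_0=F'(x_0)$ (Theorem 4.2).
- The same lower bound holds if each step goes to the first local minimizer of $\|F\|$ on the search ray (Theorem 4.1).
- If the quadratic term of the line search test is replaced by a first order term, $O(D^2)$ iterations suffice (Theorem 2.2).

In the examples, the iterates wind around a helix-like curve with steps of length about $k^{-1/2}$. The Broyden matrices grow like $k^{1/2}$ and turn with the curve, so that the search direction remains almost tangent to a level surface of $\|F\|$. The $k$th step reduces the residual by about $1/k$, and so $k$ steps reduce it by about $\log k$.

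We first prescribe the iterates and then interpolate a mapping. This approach is familiar from counterexamples in unconstrained minimization by Powell [13], Dai [3] and Mascarenhas [10], the last of whom uses Whitney's extension theorem. Liu et al. [9] use a spiral with separated iterates for the DFP method. Those examples concern other updates and show nonconvergence. Here convergence is guaranteed by [7], and the task is to sustain an exponentially long run while all bounds on $F'$ stay fixed.

Section 2 states the method and proves the upper bounds. Section 3 constructs the iterates and the matrices. Section 4 realizes them by a mapping and proves the lower bounds.

## 2. Upper Bounds for Broyden-Like Method

Vector norms are Euclidean. Matrix norms are spectral, except for the Frobenius norm $\|\cdot\|_F$.

**Assumption A** $F:R^n\to R^n$ is continuously differentiable, and for all $x,y\in R^n$

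$$\|F'(x)\|\le M,\qquad \|F'(x)^{-1}\|\le M,\qquad \|F'(x)-F'(y)\|\le M\|x-y\|.$$

By Hadamard's theorem, such an $F$ is a diffeomorphism of $R^n$, and $F^{-1}$ has Lipschitz constant $M$. In particular, the hypotheses of the convergence theorem of [7] hold.

Fix $\rho,\beta,\bar\theta\in(0,1)$, $\sigma_1,\sigma_2>0$, $\sigma_3\in(0,1/3]$ and positive numbers $\eta_k$ with $\sum_k\eta_k\le\eta<\infty$.

**Algorithm 1 (Broyden-Like Method):**

**Step 0.** Take $x_0$ and a nonsingular $B_0$, and set $k:=0$.

**Step 1.** If $F(x_k)=0$, stop. Otherwise set $p_k:=-B_k^{-1}F(x_k)$.

**Step 2.** If $\|F(x_k+p_k)\|\le\rho\|F(x_k)\|-\sigma_2\|p_k\|^2$, set $\lambda_k:=1$ and skip Step 3.

**Step 3.** Obtain $\lambda_k$ from a line search.

**Step 4.** Set $s_k:=\lambda_kp_k$, $x_{k+1}:=x_k+s_k$, $y_k:=F(x_{k+1})-F(x_k)$ and

$$B_{k+1}:=B_k+\theta_k\frac{(y_k-B_ks_k)s_k^T}{\|s_k\|^2}, \tag{2.1}$$

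with $|\theta_k-1|\le\bar\theta$ and $B_{k+1}$ nonsingular. Increase $k$ by one and return to Step 1.

Broyden's method is the case $\theta_k\equiv1$. We consider three line searches. The first gives Algorithm 1 of [7].

**Procedure 1 (Li–Fukushima Line Search):** $\lambda_k$ is the largest $\lambda\in\{1,\beta,\beta^2,\ldots\}$ such that

$$\|F(x_k+\lambda p_k)\|\le(1+\eta_k)\|F(x_k)\|-\sigma_1\|\lambda p_k\|^2. \tag{2.2}$$

**Procedure 2 (Exact Line Search):** $\lambda_k$ is the first local minimizer of $\|F(x_k+\lambda p_k)\|$ on $\lambda\ge0$.

**Procedure 3 (First Order Line Search):** $\lambda_k$ is the largest $\lambda\in\{1,\beta,\beta^2,\ldots\}$ such that

$$\|F(x_k+\lambda p_k)\|\le(1+\eta_k)\|F(x_k)\|-\sigma_3\|F(x_k+\lambda p_k)-F(x_k)\|. \tag{2.3}$$

Procedures 1 and 3 terminate because $\eta_k>0$. Procedure 2 is used only in Theorem 4.1, where it gives positive steps.

In the rest of this section we suppose that Assumption A holds, $\|B_0\|\le M$ and $\|F(x_0)\|\le D$ with $D\ge1$. Positive constants $c,C$ depend only on $n$, $M$ and the parameters above. For $\varepsilon\in(0,1]$, let $k(\varepsilon)$ be the first index with $\|F(x_k)\|\le\varepsilon$. Put $\zeta_k=\|y_k-B_ks_k\|/\|s_k\|$.

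The first lemma combines the Frobenius norm estimate of [4, 7] with a bound on the growth of $B_k$.

**Lemma 2.1** *For $0\le j<l$,*

$$\sum_{k=j}^{l-1}\zeta_k^2\le C(j+1)+C\Big(\sum_{k=j}^{l-1}\|s_k\|\Big)^2.$$

**Proof** Let $J_k=\int_0^1F'(x_k+ts_k)\,dt$, so that $y_k=J_ks_k$. Put

$$e_k=\|B_k-F'(x_k)\|_F,\quad e_k^-=\|B_k-J_k\|_F,\quad e_k^+=\|B_{k+1}-J_k\|_F.$$

From $B_{k+1}-J_k=(B_k-J_k)(I-\theta_ks_ks_k^T/\|s_k\|^2)$ we get

$$(1-\bar\theta^2)\zeta_k^2\le(e_k^-)^2-(e_k^+)^2\le2e_k^-(e_k^--e_k^+).$$

Both $|e_k^--e_k|$ and $|e_k^+-e_{k+1}|$ are at most $\sqrt nM\|s_k\|/2$. Hence each $e_k^-$ with $j\le k<l$, and also the sum of $e_k^--e_k^+$ over these $k$, is at most

$$U=e_j+\sqrt nM\sum_{k=j}^{l-1}\|s_k\|.$$

Thus $(1-\bar\theta^2)\sum_{k=j}^{l-1}\zeta_k^2\le2U^2$.

The matrices $B_k$ and $B_{k+1}$ agree on $s_k^\perp$. With $z=\|B_ks_k\|/\|s_k\|$, this gives

$$\|B_{k+1}\|_F^2-\|B_k\|_F^2\le(\bar\theta z+2M)^2-z^2\le C.$$

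So $e_j^2\le C(j+1)$, and the lemma follows. □

**Lemma 2.2** *Let Procedure 1 or 3 be used. There is a constant $C_0$ such that, for all integers $0\le j<l\le k(\varepsilon)$,*

$$l-j\le C_0\Big[j+1+\log\frac D\varepsilon+\Big(\sum_{k=j}^{l-1}\|s_k\|\Big)^2\Big]. \tag{2.4}$$

**Proof** Let $c$ be small, and consider an iteration with $\zeta_k<c$ and $\|s_k\|<c$. Then

$$\|F(x_k)+F'(x_k)p_k\|=\|(F'(x_k)-B_k)p_k\|\le(1+M)c\|p_k\|.$$

It follows that $\|p_k\|\le2M\|F(x_k)\|$ and $\|F(x_k)+F'(x_k)p_k\|\le\|F(x_k)\|/4$. For $0<\lambda\le1$ with $\|\lambda p_k\|\le c/\beta$, Taylor's formula now gives

$$\|F(x_k+\lambda p_k)-(1-\lambda)F(x_k)\|\le\tfrac\lambda2\|F(x_k)\|.$$

We also have $\sigma_1\|\lambda p_k\|^2\le\frac\lambda2\|F(x_k)\|$. Such a $\lambda$ therefore satisfies both (2.2) and (2.3). If $\lambda_k<1$, the trial value $\lambda_k/\beta$ would have been accepted. Hence $\lambda_k=1$ and the residual is at least halved.

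Every iteration satisfies $\|F(x_{k+1})\|\le(1+\eta_k)\|F(x_k)\|$. So there are at most $C(1+\log(D/\varepsilon))$ iterations of the above kind before $k(\varepsilon)$. All others satisfy $\zeta_k^2+\|s_k\|^2\ge c^2$. Summing and applying Lemma 2.1 gives (2.4). □

We can now bound the number of iterations for both backtracking procedures.

**Theorem 2.1** *Let Assumption A hold, $\|B_0\|\le M$, $\|F(x_0)\|\le D$ and $D\ge1$. With Procedure 1,*

$$k(\varepsilon)\le e^{CD}(1+\log(1/\varepsilon)).$$

**Proof** We have $\|F(x_k)\|\le e^\eta D$. Summing the tests of Steps 2 and 3 yields $\sum_k\|s_k\|^2\le CD$.

Let $j_0=\lceil1+\log(D/\varepsilon)\rceil$ and fix an integer $Q\ge4C_0+1$. If $j\ge j_0$ and $l=Qj\le k(\varepsilon)$, then (2.4) and the Cauchy–Schwarz inequality give

$$l-j\le\tfrac12(l-j)+C_0(l-j)\sum_{k=j}^{l-1}\|s_k\|^2.$$

Each block $Q^ij_0\le k<Q^{i+1}j_0$ completed by iteration $k(\varepsilon)$ thus contributes at least $1/(2C_0)$ to $\sum_k\|s_k\|^2$. There are at most $CD$ such blocks. □

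**Theorem 2.2** *Under the same assumptions, with Procedure 3,*

$$k(\varepsilon)\le C(D^2+\log(1/\varepsilon)),$$

*and $\{x_k\}$ terminates at the solution or converges to it superlinearly.*

**Proof** A step accepted in Step 2 satisfies

$$\|y_k\|\le\tfrac{1+\rho}{1-\rho}\big(\|F(x_k)\|-\|F(x_{k+1})\|\big).$$

Together with (2.3), this gives $\sum_k\|s_k\|\le M\sum_k\|y_k\|\le CD$. The bound follows from (2.4) with $j=0$.

By Lemma 2.1, $\zeta_k\to0$. The proof of Lemma 2.2 then shows that, for large $k$, we have $\lambda_k=1$ and $\|F(x_{k+1})\|=\zeta_k\|p_k\|\le2M\zeta_k\|F(x_k)\|$. □

## 3. A Slowly Descending Sequence of Broyden Iterates

In this section we construct points $x_k$, vectors $F_k$ and matrices $B_k$ in dimension four that satisfy the equations of Broyden's method for exponentially many steps.

We begin with a closed space curve whose parallel normal frame, in the sense of Bishop [1], is also closed. The dot product is extended bilinearly to $\mathbb C^3$. A function $\psi$ is called *$T$-antiperiodic* if $\psi(t+T)=-\psi(t)$. Such a function has mean zero.

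**Lemma 3.1** *There are $T>0$ and smooth $2T$-periodic functions $X:R\to R^3$, $\nu:R\to\mathbb C^3$ and $\kappa,Y:R\to\mathbb C$ with the following properties, where $v=\|X'\|$ and $u=X'/v$.*

*(i) $X$ embeds the circle $R/2T\mathbb Z$, the frame $(u,\mathrm{Re}\,\nu,\mathrm{Im}\,\nu)$ is orthonormal, $\kappa$ never vanishes, and*

$$\nu'=-\kappa u,\qquad u'=\mathrm{Re}(\bar\kappa\nu).$$

*(ii) $v$ is $T$-periodic, $\kappa$ and $Y$ are $T$-antiperiodic, and $\kappa^2$ has mean zero.*

*(iii) $Y'=v\kappa$ and $|Y|=1$.*

*(iv) There is a smooth diffeomorphism $\Phi$ of $R^3$, equal to the identity outside a compact set, such that $\Phi(X)=(\mathrm{Re}\,Y,\mathrm{Im}\,Y,0)$.*

**Proof** Identify $R^3$ with $\mathbb C\times R$. For $H>0$ and $\tau\in R/2\pi\mathbb Z$, let

$$X=\Big(\frac i{45}e^{i\tau}Z,\ \frac H{40}\sin4\tau\,(17-10\cos4\tau)\Big),\qquad Z=18-9e^{4i\tau}+2e^{8i\tau}.$$

With $\phi=5\tau$, differentiation gives

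$$\frac{dX}{d\tau}=\big(1-\tfrac45\cos4\tau\big)(e^{i\phi},g),\qquad g=H\big(1+\tfrac52\cos\tfrac{4\phi}5\big).$$

We have $\mathrm{Re}\,Z\ge7$, and $|Z|^2=337-360\cos4\tau+144\cos^24\tau$ is strictly decreasing in $\cos4\tau$. So the modulus of the first component of $X$ determines $\cos4\tau$. The second component then determines $\sin4\tau$, and the first determines $\tau$. Thus $X$ is an embedding.

For the moment use $\phi$ as the parameter. Put $\omega=\arctan g$, so that $u=(e^{i\phi}\cos\omega,\sin\omega)$. The vectors

$$n_1=(ie^{i\phi},0),\qquad n_2=(-e^{i\phi}\sin\omega,\cos\omega),$$

regarded as elements of $R^3$, complete $u$ to an orthonormal frame. They satisfy

$$n_1'=-u\cos\omega+n_2\sin\omega,\qquad n_2'=-\omega'u-n_1\sin\omega.$$

Hence (i) holds with

$$\Theta=\int_0^\phi\sin\omega\,d\phi,\qquad \nu=e^{i\Theta}(n_1+in_2),\qquad \kappa=e^{i\Theta}(\cos\omega+i\omega').$$

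A period of $g$ has length $5\pi/2$ and corresponds to a quarter of the curve. The increment of $\Theta$ over it is continuous in $H$ and vanishes at $H=0$. As $H\to\infty$, it tends to

$$\frac{5\pi}2\Big(1-\frac2\pi\arccos\frac25\Big)>\frac\pi2,$$

where we used $\cos(2\pi/5)<2/5$. Choose $H$ so that the increment is $\pi/2$. Then $\nu$ closes up along the curve, and $\kappa$ is multiplied by $i$ after each quarter.

The continuous argument $\vartheta=\Theta+\arctan(g'/\sqrt{1+g^2})$ of $\kappa$ satisfies

$$\vartheta'=\frac{(g+g'')\sqrt{1+g^2}}{1+g^2+g'^2}>0,$$

because $g+g''=H(1+\frac9{10}\cos\frac{4\phi}5)$. So $Y=-ie^{i\vartheta}$ goes once around the unit circle with positive speed.

Now pass to the parameter $t$ defined by $dt/d\phi=v|\kappa|/\vartheta'$, the right-hand side being computed in the parameter $\phi$. This divides each of $v$, $\kappa$ and $\vartheta'$ by $dt/d\phi$, which gives (iii). It also preserves the symmetry under a quarter period, which gives (ii).

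To prove (iv), replace $Z$ by $|Z|e^{ia\arg Z}$, $0\le a\le1$. These curves are injective by the argument above. They are immersed, since $|Z|$ has zero derivative only where $\sin4\tau=0$, and there the second component has nonzero derivative. For $a=0$ the first component has argument $\tau+\pi/2$, so we may deform its modulus linearly to one and the second component to zero. Thus $X$ is isotopic to the positively oriented unit circle, and hence to $(Y,0)$. By the isotopy extension theorem [5, Chapter 8], a smooth isotopy of a compact submanifold of $R^3$ extends to a compactly supported isotopy of $R^3$. This gives $\Phi$. □

Next we define the points. Let $\alpha>0$ be the mean of $|\kappa|^2/4$. Given $\mu>0$, a small $\delta_0>0$ and a large $N$, put $t_0=0$, $\xi_0=N$ and

$$\begin{gathered}
\delta_k=(\delta_0^{-2}+2\alpha k)^{-1/2},\qquad t_{k+1}=t_k+\delta_k,\\
w_k=X(t_{k+1})-X(t_k),\qquad \ell_k=\|w_k\|,\qquad d_k=\mu\ell_k^2,\qquad \xi_{k+1}=\xi_k-d_k,\\
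x_k=(X(t_k),\xi_k)\in R^4,\qquad s_k=x_{k+1}-x_k=(w_k,-d_k).
\end{gathered}\tag{3.1}$$

In this section, $c$, $C$ and the constants in $O(\cdot)$ depend only on the curve, $\mu$ and $\beta$. In particular, they are independent of $k$, $\delta_0$ and $N$. We have

$$\begin{gathered}
\delta_k/\delta_{k+1}=1+\alpha\delta_k^2+O(\delta_k^4),\qquad \ell_k=v(t_k)\delta_k+O(\delta_k^2),\\
\sum_{j\ge k}\delta_j^3=O(\delta_k),\qquad \sum_{j\ge k}\delta_j^4=O(\delta_k^2).
\end{gathered}\tag{3.2}$$

Let $K$ be the last index with $\xi_K\ge3N/4$. It is finite because $\sum d_k=\infty$. Since $d_k\le C/(k+1)$, for large $N$ we have

$$K\ge e^{cN}. \tag{3.3}$$

We use one of two choices of steplengths $\lambda_0,\ldots,\lambda_K$. Write $r_k=d_k-\lambda_k\xi_k$ and $R_k=\sum_{j=k}^Kr_j$, with $R_{K+1}=0$.

**Case (a).** Take $\lambda_k=d_k/\xi_k$, so that $r_k=0$.

**Case (b).** For $k=K,K-1,\ldots,0$, round $d_k/\xi_k$ to a power of $\beta$, upward if $R_{k+1}\ge0$ and downward otherwise.

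In both cases $|R_k|\le\max\{|R_{k+1}|,|r_k|\}$. Therefore

$$\beta d_k\le\lambda_k\xi_k\le d_k/\beta,\qquad R_k=O(\delta_k^2),\qquad \sum_{k=0}^K\lambda_k\le\frac{N/4+O(\delta_0^2)}{3N/4}\le\frac12. \tag{3.4}$$

The following terms describe the errors that we shall be able to interpolate. A real or complex sequence $e_0,\ldots,e_K$ is *slow* if

$$e_k=O(\delta_k),\qquad e_{k+1}-e_k=O(\delta_k^3).$$

For example, $\delta_k$ and $\delta_k/\xi_k$ are slow. A sequence is *negligible* if it is the sum of a term $O(\delta_k^2)$ and a fixed number of terms $e_k\psi(t_k)$. Here each $e_k$ is slow, and each $\psi$ is a smooth $2T$-periodic function independent of $\delta_0$ and $N$. A negligible sequence is $O(\delta_k)$ and has increments $O(\delta_k^2)$.

**Lemma 3.2** *A sum over $k<j\le K$ is negligible, as a sequence in $k$, if its summand has one of the following forms:*

*(i) $O(\delta_j^3)$;*

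*(ii) $\delta_je_j\psi(t_j)$, where $e_j$ is slow and $\psi$ is a fixed smooth $2T$-periodic function of mean zero;*

*(iii) $r_jz_j$, where $z_j=O(1)$ and $z_j-z_{j-1}=O(\delta_j)$.*

**Proof** In case (i) the sum is slow by (3.2). In case (ii), $\psi$ has a periodic primitive $\tilde\psi$, and the summand equals

$$e_j\tilde\psi(t_j)-e_{j-1}\tilde\psi(t_{j-1})+O(\delta_j^3).$$

In case (iii), summation by parts gives $R_{k+1}z_k+\sum_{j>k}R_j(z_j-z_{j-1})$, and we apply (3.4) and (i). □

Once $s_k$ and $\lambda_k$ are prescribed, the equations of Broyden's method are linear and act separately on each row $b_k$ of $B_k$ and the corresponding component $f_k$ of $F_k$. The next lemma, which is the main step of the construction, solves them backward from $k=K$.

**Lemma 3.3** *Let $A_*\in\{0,-1,-i\}$, $\gamma_*\in\{0,1\}$ and $\iota\in\{0,1\}$. If $\delta_0$ is small, there are $b_k=(a_k,\gamma_k)\in R^3\times R$ and $f_k\in R$, $0\le k\le K$, such that*

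$$b_k\cdot s_k=-\lambda_kf_k+\iota r_k\qquad(k\le K), \tag{3.5}$$

$$b_{k+1}\cdot s_k=f_{k+1}-f_k,\qquad b_{k+1}-b_k\in\mathrm{span}\{s_k\}\qquad(k<K), \tag{3.6}$$

*and the following hold with $A_k=\delta_k\,a_k\cdot\nu(t_k)$.*

*(i) $A_k=A_*+O(\delta_k)$ and $\gamma_k=\gamma_*+O(|A_*|+\delta_k)$.*

*(ii) The sequence $g_k=f_k+\mathrm{Re}(\bar Y(t_k)A_*)$ is negligible.*

*(iii) If $A_*=\gamma_*=0$, then $f_k-f_{k-1}=\iota r_k+O(\delta_k^3)$. If in addition all $r_k$ vanish, then $f_k\equiv0$.*

**Proof** The conditions $A_K=A_*$, $\gamma_K=\gamma_*$, $g_K=0$ and (3.5) determine $b_K$ and $f_K$. Given $b_{k+1}$ and $f_{k+1}$, the first equation of (3.6) determines $f_k$. The second, together with (3.5), determines $b_k$. Zero data give the zero solution, which proves the last assertion of (iii).

Put $S=1+\max_k(|A_k|+|\gamma_k|+|f_k|)$, $\hat u_k=w_k/\ell_k$ and

$$\omega_k=a_k\cdot w_k=\gamma_kd_k-\lambda_kf_k+\iota r_k=O(\delta_k^2S). \tag{3.7}$$

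We derive recursions for $f_k$, $\gamma_k$ and $A_k$, keeping track of $S$. Functions written without an argument are evaluated at $t_k$.

Since $\hat u_k=u+O(\delta_k)$, we have $\|a_k\|=O((|A_k|+|\omega_k|)/\delta_k)$. Taylor expansion about $t_k$, with $\delta_{k-1}=\delta_k+O(\delta_k^3)$, gives $\hat u_k-\hat u_{k-1}=\delta_ku'+O(\delta_k^3)$. Hence

$$a_k\cdot\hat u_{k-1}=\frac{\omega_k}{\ell_k}-\mathrm{Re}(\bar\kappa A_k)+O\big(\delta_k^2(|A_k|+|\omega_k|)\big). \tag{3.8}$$

Substitute this in $f_k-f_{k-1}=\ell_{k-1}a_k\cdot\hat u_{k-1}-\gamma_kd_{k-1}$. Since $\ell_{k-1}/\ell_k=1+O(\delta_k)$, we obtain

$$f_k-f_{k-1}=\iota r_k-\lambda_kf_k-\ell_{k-1}\mathrm{Re}(\bar\kappa A_k)+O(\delta_k^3S). \tag{3.9}$$

As $d_k/\|s_k\|^2=\mu+O(\delta_k^2)$, equations (3.5) and (3.6) also give

$$\gamma_{k+1}-\gamma_k=-\mu(f_{k+1}-f_k+\lambda_kf_k-\iota r_k)+O(\delta_k^3S). \tag{3.10}$$

For $A_k$, expand about the midpoint $\hat t=t_k+\delta_k/2$:

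$$\nu(t_{k+1})-\nu(t_k)=-\delta_k\kappa(\hat t)\hat u_k+O(\delta_k^3),\qquad \hat u_k\cdot\nu(t_{k+1})=-\tfrac12\delta_k\kappa(\hat t)+O(\delta_k^2).$$

Since $a_{k+1}-a_k$ is parallel to $\hat u_k$, it follows that

$$\begin{aligned}
a_{k+1}\cdot\nu(t_{k+1})-a_k\cdot\nu(t_k)={}&-\tfrac12\delta_k\kappa\,(a_k+a_{k+1})\cdot\hat u_k\\
&+O\big(\delta_k^2(|a_k\cdot\hat u_k|+|a_{k+1}\cdot\hat u_k|)+\delta_k^3\|a_k\|\big).
\end{aligned}$$

Multiply by $\delta_k$ and use (3.2) and (3.8), the latter with index $k+1$. The result is

$$\begin{aligned}
A_{k+1}-A_k={}&\delta_k^2\Lambda A_{k+1}-\frac{\delta_k\kappa}{2v}(\omega_k+\omega_{k+1})\\
&+O\big(\delta_k^3(|A_k|+|A_{k+1}|)+\delta_k^2(|\omega_k|+|\omega_{k+1}|)\big),
\end{aligned}\tag{3.11}$$

where $\Lambda(t)$ is the real-linear map

$$\Lambda A=\tfrac12\kappa\,\mathrm{Re}(\bar\kappa A)-\alpha A=\big(\tfrac14|\kappa|^2-\alpha\big)A+\tfrac14\kappa^2\bar A.$$

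By Lemma 3.1(ii) and the definition of $\alpha$, $\Lambda$ is $T$-periodic with mean zero. Let $\tilde\Lambda$ be a $T$-periodic primitive.

By (3.7) and (3.11), $A_k$ has increments $O(\delta_k^2S)$, and $A_k-\delta_k\tilde\Lambda A_k$ has increments $O(\delta_k^3S)$. Summation from $k$ to $K$ gives

$$A_k=A_*+O(\delta_kS). \tag{3.12}$$

Substituting this back in (3.11), we find

$$A_k=A_*+\delta_k\tilde\Lambda A_*+e_k,\qquad\text{where } e_k/S\text{ is slow}. \tag{3.13}$$

From $Y'=v\kappa$ we have

$$Y(t_k)-Y(t_{k-1})=\ell_{k-1}\kappa-\tfrac12\delta_k^2v\kappa'+O(\delta_k^3).$$

So (3.9) becomes

$$\begin{aligned}
g_k-g_{k-1}+\lambda_kg_k={}&\iota r_k+\lambda_k\mathrm{Re}(\bar YA_*)-\delta_kv\,\mathrm{Re}\big(\bar\kappa(A_k-A_*)\big)\\
&-\tfrac12\delta_k^2v\,\mathrm{Re}(\bar\kappa'A_*)+O(\delta_k^3S).
\end{aligned}$$

On the right-hand side insert (3.13) and

$$\lambda_k=\mu v^2\delta_k^2/\xi_k-r_k/\xi_k+O(\delta_k^3).$$

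The functions $v^2Y$, $v\kappa$, $v\bar\kappa\tilde\Lambda A_*$ and $v\kappa'$ are $T$-antiperiodic. After division by $S$, every term on the right is therefore covered by Lemma 3.2. Since $g_K=0$, we obtain

$$g_k=n_k+\sum_{j=k+1}^K\lambda_jg_j,\qquad\text{where } n_k/S\text{ is negligible}. \tag{3.14}$$

By (3.4),

$$\max_{j\ge k}|g_j|\le C\delta_kS+\tfrac12\max_{j\ge k}|g_j|,$$

so $g_k=O(\delta_kS)$. Summing (3.10) then gives $\gamma_k=\gamma_*+O(|A_*|+\delta_kS)$.

These two estimates and (3.12) imply $S\le C+C\delta_0S$. Hence $S\le2C$ for small $\delta_0$, and (i) follows. Now $\lambda_jg_j=O(\delta_j^3)$, so (3.14) proves (ii).

Finally let $A_*=\gamma_*=0$. Then $A_k$, $\gamma_k$ and $f_k$ are $O(\delta_k)$, and $\omega_k=\iota r_k+O(\delta_k^3)$. By (3.11), the increments of $A_k$ are $O(\delta_k^3)$, and those of $A_k-\delta_k\tilde\Lambda A_k$ are

$$-\iota\frac{\delta_k\kappa}{2v}(r_k+r_{k+1})+O(\delta_k^4).$$

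The factor $\delta_k\kappa/v$ has increments $O(\delta_k^2)$. Summation by parts, with (3.2), (3.4) and $A_K=0$, gives $A_k=O(\delta_k^2)$. Now (iii) follows from (3.9). □

We assemble four such rows.

**Proposition 3.1** *For $\delta_0$ small and $N$ large, there are vectors $F_k\in R^4$ and nonsingular matrices $B_k$, $0\le k\le K$, with the following properties.*

*(i) $B_ks_k=-\lambda_kF_k$, and (2.1) holds for $k<K$ with $\theta_k=1$ and $y_k=F_{k+1}-F_k$.*

*(ii) The components of $F_k-(\mathrm{Re}\,Y(t_k),\mathrm{Im}\,Y(t_k),0,\xi_k)$ are negligible.*

*(iii) The fourth components satisfy $F_{k+1}^{(4)}-F_k^{(4)}\le-\beta d_k+O(\delta_k^3)$. In Case (a), $F_k^{(4)}=\xi_k$.*

*(iv) $\det B_0>0$, and $\|B_0\|$ and $\|B_0^{-1}\|$ are $O(1/\delta_0)$.*

**Proof** Apply Lemma 3.3 with

$$(A_*,\gamma_*,\iota)=(-1,0,0),\quad(-i,0,0),\quad(0,1,0),\quad(0,0,1).$$

Let $\mathbf e=(0,0,0,1)$. In the last solution, add $\mathbf e$ to $b_k$ and $\xi_k$ to $f_k$. Since $\mathbf e\cdot s_k=-d_k=\xi_{k+1}-\xi_k$, this preserves (3.6) and removes $r_k$ from (3.5). Take the four vectors $b_k$ as the rows of $B_k$ and the four numbers $f_k$ as the components of $F_k$. Then (i) and (ii) hold. So does (iii), because $-d_k+r_{k+1}=-\lambda_{k+1}\xi_{k+1}+O(\delta_k^3)$.

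Let $V_k$ be the matrix with columns

$$(\delta_k\mathrm{Re}\,\nu(t_k),0),\qquad(\delta_k\mathrm{Im}\,\nu(t_k),0),\qquad\mathbf e,\qquad s_k/(\lambda_k\xi_k).$$

By Lemma 3.3(i) and by (i) and (ii) above,

$$B_kV_k=\begin{pmatrix}-1&0&*&0\\0&-1&*&0\\0&0&1&0\\0&0&1&-1\end{pmatrix}+O(\delta_0+1/N),$$

where the entries $*$ are $O(1)$. Hence $B_kV_k$ has a bounded inverse, and $B_k$ is nonsingular. Both $\|V_0\|$ and $\|B_0\|$ are $O(1/\delta_0)$, which gives the bounds in (iv). If $\det B_0<0$, change the sign of the third solution. □

## 4. Exponential Lower Bounds

We now find a mapping with $F(x_k)=F_k$ on which the line search returns the prescribed steplengths. Points of $R^4$ are written $x=(z,\xi)$ with $z\in R^3$. We first show that negligible errors can be interpolated with uniform bounds.

**Lemma 4.1** *For each real negligible sequence $n_k$ there is $E\in C^1(R^4)$ such that $E(x_k)=n_k$, $|E|+\|\nabla E\|\le C\sqrt{\delta_0}$, and $\nabla E$ has Lipschitz constant $C$.*

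**Proof** We claim that

$$\|x_l-x_k\|\ge c_1\delta_k\qquad(k<l) \tag{4.1}$$

for a constant $c_1>0$. If $t_l-t_k\le T$, this holds because $X$ is an embedding. Otherwise use $1/\delta_{j+1}-1/\delta_j\le\alpha\delta_j$. It shows that $\delta_j\ge\delta_k/2$ while $t_j\le t_k+T$, and hence $\xi_k-\xi_l\ge c\delta_k$.

If $e_k$ is slow and $k<l$, then

$$|e_k-e_l|\le C\delta_k\sum_{j=k}^{l-1}\delta_j^2\le C\delta_k(\xi_k-\xi_l)\le C\|x_k-x_l\|^2.$$

The final bound also holds if $e_k=O(\delta_k^2)$, by (4.1).

We use Whitney's theorem [14, Chapter VI, Theorem 4] with all prescribed gradients equal to zero. In this form it says that bounded data with $|e_k-e_l|\le C\|x_k-x_l\|^2$ extend to a $C^1$ function whose gradient is Lipschitz, with a constant independent of the set of points. At every point, Whitney's extension of such data is a combination of the $e_k$ with nonnegative weights of sum at most one. So it is $O(\delta_0)$. Its gradient is then $O(\sqrt{\delta_0})$, by the inequality $\|\nabla E\|^2\le4\sup|E|\cdot\mathrm{Lip}(\nabla E)$.

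For a term $e_k\psi(t_k)$, multiply the extension of $e_k$ by a smooth compactly supported function of $z$ that equals $\psi(t)$ at $X(t)$. Add the resulting functions and take the real part. □

The next function makes the residual increase when a search ray leaves the curve.

**Lemma 4.2** *For any $P,\epsilon>0$ there is a smooth compactly supported $\Psi:R^3\to R$ such that, for all real $t$ and $h$,*

$$\Psi(X(t))=0,\qquad u(t)^T\nabla^2\Psi(X(t))u(t)=2P,\qquad \Psi(X(t)+hu(t))\ge-\epsilon h^2.$$

**Proof** On a tubular neighborhood of the curve, define

$$\Psi_0(X(t)+z)=-2Pv(t)\,\frac{z\cdot u'(t)}{\|u'(t)\|^2}\qquad(z\perp u(t)).$$

Differentiating $\nabla\Psi_0(X)\cdot u=0$ gives $u^T\nabla^2\Psi_0(X)u=2P$. Thus $\Psi_0(X+hu)\ge0$ for $|h|\le\bar h$, with some $\bar h>0$. Multiply $\Psi_0$ by a cutoff with values in $[0,1]$ that equals one near the curve and is supported where $|\Psi_0|\le\epsilon\bar h^2$. □

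Let $E:R^4\to R^4$ interpolate, by Lemma 4.1, the four sequences in Proposition 3.1(ii). In Case (a) take $E^{(4)}=0$. Define

$$F(z,\xi)=(\Phi(z),\ \xi+\Psi(z))+E(z,\xi). \tag{4.2}$$

The parameters will be chosen in the order $\mu,\Psi,\delta_0,N$.

The first term of (4.2) has a block triangular Jacobian with bounded inverse. So for small $\delta_0$, Assumption A holds with a constant $M_0$ independent of $\delta_0$ and $N$. Moreover,

$$F(x_k)=F_k,\qquad \det F'>0,\qquad F'(x)\mathbf e=\mathbf e+O(\sqrt{\delta_0}). \tag{4.3}$$

Put $\varphi_k(\tau)=\|F(x_k+\tau s_k)\|$ for $0\le k<K$.

**Lemma 4.3** *For suitable $\mu$ and $\Psi$, all small $\delta_0$ and all large $N$, the following hold.*

*In Case (a), after a modification of $F$ that preserves (4.3) and the uniform bound $M_0$ up to a fixed factor,*

$$\varphi_k'(1)=0,\qquad \varphi_k''\ge\ell_k^2\quad\text{a.e. on }[0,2]. \tag{4.4}$$

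*In Case (b),*

$$\begin{aligned}
\varphi_k(1)&\le\varphi_k(0)-2\sigma_1\|s_k\|^2,\\
\varphi_k(\tau)&\ge\varphi_k(0)-\tfrac14\sigma_1\|\tau s_k\|^2\qquad(\tau\ge1/\beta).
\end{aligned}\tag{4.5}$$

**Proof** Let $G$ denote the first three components of $F$, and put

$$W=\|F\|-F^{(4)}=\frac{\|G\|^2}{\|F\|+F^{(4)}}$$

on the convex set where $\|z\|\le\max\|X\|+1$ and $\xi\ge N/2$. There $W$, $\nabla W$ and the Lipschitz constant of $\nabla W$ are bounded by $C_\Psi/N$, where $C_\Psi$ may depend on $\Psi$.

Since $|Y|=1$, Proposition 3.1(ii) shows that $\|G(x_k)\|^2$ and $F^{(4)}(x_k)$ have increments $O(\delta_k^2)$. Hence

$$W(x_{k+1})-W(x_k)=O(\delta_k^2/N). \tag{4.6}$$

On the set just defined,

$$\varphi_k(\tau)=\xi_k-\mu\tau\ell_k^2+\Psi(X(t_k)+\tau w_k)+(E^{(4)}+W)(x_k+\tau s_k). \tag{4.7}$$

*Case (a).* Take $\mu=P=\epsilon=1$, and write $\epsilon_0=\delta_0+1/N$. By (4.6) and (4.7),

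$$\varphi_k''=(2+O(\epsilon_0))\ell_k^2\quad\text{a.e. on }[0,2],\qquad \varphi_k(1)-\varphi_k(0)=-(1+O(\epsilon_0))\ell_k^2.$$

Therefore $\varphi_k'(1)=O(\epsilon_0)\ell_k^2$.

Let $\chi$ be a smooth cutoff that equals one near the origin and is supported in the ball of radius $c_1/3$. Add to $F^{(4)}$ the functions

$$m_k\,s_k\cdot(x-x_{k+1})\ \chi\big((x-x_{k+1})/\delta_{k+1}\big),\qquad0\le k<K.$$

By (4.1) they have disjoint supports and vanish at all the points $x_j$. The $k$th one changes $\varphi_k'(1)$ by $m_k\|s_k\|^2F_{k+1}^{(4)}/\|F_{k+1}\|$. So some $m_k=O(\epsilon_0)$ makes $\varphi_k'(1)=0$. The first derivatives of the added functions are $O(\epsilon_0\delta_0)$, and their second derivatives are $O(\epsilon_0)$. The bounds on $F$, $W$ and $\varphi_k''$ are thus preserved, and (4.4) follows.

*Case (b).* Take $\mu=3\sigma_1/\beta$. The first inequality of (4.5) follows from Proposition 3.1(iii) and (4.6).

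Put $V=E^{(4)}+W$. There is a constant $C_1$, independent of $\Psi$, such that for large $N$

$$\mathrm{Lip}(\nabla V)\le C_1,\qquad |V(x_{k+1})-V(x_k)|\le C_1\ell_k^2.$$

Consequently $V(x_k+\tau s_k)-V(x_k)\ge-2C_1\tau^2\ell_k^2$ for $1\le\tau\le1/\ell_k$.

Choose $\Psi$ with $P=2(\mu+2C_1)/(1-\beta)$ and $\epsilon=\sigma_1/8$. There is $h_1\in(0,1)$, independent of small $\delta_0$, such that $\tau\mapsto\Psi(X(t_k)+\tau w_k)$ has second derivative at least $P\ell_k^2$ on $[0,h_1/\ell_k]$. This function vanishes at $\tau=0$ and $\tau=1$. For $1/\beta\le\tau\le h_1/\ell_k$, (4.7) therefore gives

$$\varphi_k(\tau)-\varphi_k(0)\ge\tfrac12P\tau(\tau-1)\ell_k^2-(\mu+2C_1)\tau^2\ell_k^2\ge0.$$

For $h=\tau\ell_k\ge h_1$, use $\|F\|\ge F^{(4)}$, Lemma 4.2 and $w_k/\ell_k=u(t_k)+O(\delta_0)$. They give

$$\varphi_k(\tau)-\varphi_k(0)\ge-\tfrac18\sigma_1h^2-C_\Psi\big(\delta_0h+\sqrt{\delta_0}+1/N\big)\ge-\tfrac14\sigma_1h^2$$

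for small $\delta_0$ and large $N$. This proves (4.5). □

It remains to arrange the beginning of the run. We want the initial matrix to be the exact Jacobian. For Procedure 1, we also need preliminary iterations during which $\eta_k$ becomes small.

Multiply $F$ and all $B_k$ by $N/\|F_0\|=1+O(1/N)$, and keep the notation. Now $\|F(x_0)\|=N$, the equations of Broyden's method still hold, and $F$ has a Lipschitz constant $m$ independent of $\delta_0$ and $N$. Define

$$\hat s=\frac{s_0}{\|s_0\|},\qquad x(h)=x_0+h\hat s,\qquad \lambda^*=\frac{m\|s_0\|}N,$$

$$B^*=B_0\Big(I+\Big(\frac{\lambda^*}{\lambda_0}-1\Big)\hat s\hat s^T\Big).$$

Then

$$B^*\hat s=-\frac mNF(x_0). \tag{4.8}$$

Since $B^*$ and $B_0$ agree on $s_0^\perp$, updating $B^*$ along $s_0$ gives $B_1$. So we may replace $(B_0,\lambda_0)$ by $(B^*,\lambda^*)$.

From now on $\delta_0$ lies in a fixed interval $[\beta\bar\delta/2,\bar\delta]$, with $\bar\delta$ small enough for the preceding results. Constants may depend on $\bar\delta$ and $\Psi$, but not on $N$. The ratio $\lambda^*/\lambda_0$ lies between two positive constants. Hence $B^*$ and its inverse are bounded, and $\det B^*>0$.

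**Lemma 4.4** *For each $h_0\le0$ there is a mapping $\tilde F$ that satisfies Assumption A, with a constant independent of $N$ and $h_0$, and has the following properties.*

*(i) $\tilde F=F$ on a neighborhood of the half-space $\xi\le\xi_1$.*

*(ii) $\tilde F(x(h))=(1-mh/N)F(x_0)$ for $h\le0$, and $\|\tilde F(x(h))\|\ge N-mh$ for $h\ge0$.*

*(iii) In Case (a), $\|\tilde F(x(h))\|$ is strictly decreasing for $0\le h\le\|s_0\|$.*

*(iv) $\tilde F'(x(h_0))=B^*$.*

**Proof** For a small $\epsilon<\|s_0\|/2$, take a smooth $\chi:R\to[0,1]$ with $\chi=1$ on $(-\infty,0]$, $\chi=0$ on $[\epsilon,\infty)$ and $|h\chi'(h)|\le\epsilon$. A slowly varying function of $\log h$ has these properties. Put

$$\Omega(h)=\chi(h)(1-mh/N)F(x_0)+(1-\chi(h))F(x(h)).$$

Then $\|\Omega(h)-F(x_0)\|\le m|h|$. On $[0,\epsilon]$ we have

$$\Omega'=\chi B^*\hat s+(1-\chi)F'(x_0)\hat s+O(\epsilon). \tag{4.9}$$

In Case (a), (4.4) and (4.8) show that the inner products of $B^*\hat s$ and $F'(x_0)\hat s$ with $F(x_0)/N$ are below a negative constant. So for small $\epsilon$, independent of $N$, the curve $\Omega$ has the properties required of $\tilde F(x(h))$ in (ii) and (iii).

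Let $\Gamma=F^{-1}\circ\Omega$. Its derivative is bounded and Lipschitz, and $\Gamma(h)=x(h)$ for $h\ge\epsilon$. By (4.3), (4.8) and $F(x_0)/N=\mathbf e+O(1/N)$, the fourth component of $F'(x)^{-1}B^*\hat s$ is at most $-m/2$ for every $x$, provided $\bar\delta$ is small. The fourth component of $\hat s$ is $-d_0/\|s_0\|$. Using (4.9) on $[0,\epsilon]$, we conclude that for small $\epsilon$ the fourth component of $\Gamma'$ is everywhere below a negative constant.

Let $h(\xi)$ be the affine function for which $x(h(\xi))$ has fourth coordinate $\xi$. Define

$$\Xi(z,\xi)=(z,\xi)+\Gamma(h(\xi))-x(h(\xi)).$$

This map translates $z$ by a function of $\xi$, and replaces $\xi$ by a function of $\xi$ whose derivative lies between two positive constants. It therefore satisfies Assumption A and preserves orientation. It is the identity where $h(\xi)\ge\epsilon$, and $F(\Xi(x(h)))=\Omega(h)$. Thus $F\circ\Xi$ satisfies (i)–(iii).

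To obtain (iv), let

$$U=\big((F\circ\Xi)'(x(h_0))\big)^{-1}B^*.$$

Then $U\hat s=\hat s$, $\det U>0$, and $U$ and $U^{-1}$ are bounded. In an orthonormal basis beginning with $\hat s$, the matrix $U$ is block triangular. Splitting off a shear and taking the polar decomposition of the remaining block gives $U=e^{L_1}e^{L_2}e^{L_3}$, with bounded real matrices $L_i$ such that $L_i\hat s=0$.

Cut off the vector fields $L_i(x-x(h_0))$ so that they are unchanged near $x(h_0)$ and vanish outside the ball of radius $d_0/2$ about it. Let $\Xi_1$ be the composition of their time-one maps. It satisfies Assumption A with a uniform constant, fixes every point of the line $x(h)$, and is the identity outside the ball. Also $\Xi_1'(x(h_0))=U$. The mapping $\tilde F=F\circ\Xi\circ\Xi_1$ has all the stated properties. □

We are ready for the lower bounds. In their statements, $x_k$ and $B_k$ refer to the run of Algorithm 1.

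**Theorem 4.1** *There are constants $M,c>0$ with the following property. For every sufficiently large $D$, there are a mapping $F:R^4\to R^4$ satisfying Assumption A and a point $x_0$ with $\|F(x_0)\|=D$ such that Algorithm 1, with Procedure 2, $\theta_k=1$ and $B_0=F'(x_0)$, is well defined and satisfies*

$$\|F(x_k)\|\ge D/2\qquad\text{for all }k\le e^{cD}.$$

*The same is true if Step 2 is omitted.*

**Proof** Use Case (a) with $N=D$, and take $\tilde F$ from Lemma 4.4 with $h_0=0$. Replace $(B_0,\lambda_0)$ by $(B^*,\lambda^*)$.

Suppose that the algorithm is at the point $x_k$ of (3.1) with the matrix $B_k$, where $k<K$. By Proposition 3.1 and (4.8), its direction is $p_k=s_k/\lambda_k$. Since $\|p_k\|\ge cN$ and the residual is at most $2N$, the test in Step 2 fails for large $N$.

For $k\ge1$, the search ray lies in the half-space $\xi\le\xi_1$, where $\tilde F=F$. By (4.4), the first local minimizer on it is $x_{k+1}$. For $k=0$ the same follows from (4.4) and Lemma 4.4(i) and (iii). The update then produces $B_{k+1}$.

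By induction the algorithm visits $x_0,\ldots,x_K$, where the residual is at least $N/2$. The theorem follows from (3.3). □

**Theorem 4.2** *Fix the parameters of Algorithm 1 and Procedure 1, and suppose that*

$$\eta_k\le\bar\eta\,(k+1)^{-1-q}$$

*for some $\bar\eta>0$ and $q\in(0,1]$. There are constants $M,c>0$, depending only on these parameters, with the following property. For every sufficiently large $D$, there are a mapping $F:R^4\to R^4$ satisfying Assumption A and a point $x_0$ with $\|F(x_0)\|=D$ such that Algorithm 1, with Procedure 1, $\theta_k=1$ and $B_0=F'(x_0)$, is well defined and satisfies*

$$\|F(x_k)\|\ge cD^q\qquad\text{for all }k\le\exp(cD^q).$$

**Proof** Use Case (b). The constant $m$ has been fixed independently of $\delta_0$ and $N$.

We first describe the preliminary iterations. Put $N_0=D$ and $N_{j+1}=(1-\hat\lambda_j)N_j$, where $\hat\lambda_j$ is the largest $\lambda\in\{1,\beta,\beta^2,\ldots\}$ with

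$$(1-\lambda)N_j\le(1+\eta_j)N_j-\sigma_1(\lambda N_j/m)^2. \tag{4.10}$$

This inequality implies

$$N_j-N_{j+1}\le m^2/\sigma_1+m\sqrt{\eta_jN_j/\sigma_1}. \tag{4.11}$$

By maximality, the decrement is at least $\beta m^2/\sigma_1$ whenever $\hat\lambda_j<1$.

Let $\epsilon\in(0,1/2]$ be a constant to be chosen. Let $j_*$ be the first index with $N_{j_*}\le\epsilon D^q$, and put $N=N_{j_*}$. For large $D$, (4.11) gives $N\ge\epsilon D^q/2$. Summing (4.11) gives

$$D/2\le m^2j_*/\sigma_1+m\sqrt{j_*\eta D/\sigma_1}.$$

Hence $j_*\ge c_2D$, with $c_2>0$ independent of $\epsilon$.

The length $\|s_0\|=v(0)\delta_0(1+O(\delta_0))$ is continuous in $\delta_0$. We can therefore choose $\delta_0\in[\beta\bar\delta/2,\bar\delta]$ so that $\lambda^*=m\|s_0\|/N$ is a power of $\beta$. For large $D$ it is less than one. Take $\tilde F$ from Lemma 4.4 with $h_0=(N-D)/m$, and start the algorithm at $x(h_0)$. The initial residual is $D$, and the initial matrix is $\tilde F'(x(h_0))=B^*$.

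We claim that for $j\le j_*$, the $j$th iterate is $x((N-N_j)/m)$ and the matrix is $B^*$. Suppose this holds for some $j<j_*$. By (4.8) and Lemma 4.4(ii), the direction is $(N_j/m)\hat s$, and the test in Step 2 fails for large $D$. The residual at the trial value $\lambda$ is at least $(1-\lambda)N_j$, with equality for $\lambda=\hat\lambda_j$. Comparison of (2.2) with (4.10) shows that Procedure 1 returns $\hat\lambda_j$. On this step $y=B^*s$, so the matrix is unchanged. This proves the claim.

After $j_*$ iterations the algorithm is thus at the point $x_0$ of (3.1), with matrix $B^*$. Replace $(B_0,\lambda_0)$ by $(B^*,\lambda^*)$. Suppose that at iteration $j_*+k$, with $k<K$, it is at $x_k$ with matrix $B_k$. Its direction is $s_k/\lambda_k$, and the test in Step 2 fails as in the proof of Theorem 4.1.

By (3.1), $\|s_k\|^2\ge c_3/(k+1)$, with $c_3>0$ independent of $\epsilon$ and $D$. For $\epsilon$ small enough,

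$$\eta_{j_*+k}\|\tilde F(x_k)\|\le\frac{2\bar\eta\,\epsilon D^q}{(c_2D)^q(k+1)}<\tfrac12\sigma_1\|s_k\|^2. \tag{4.12}$$

The number $\lambda_k$ is a power of $\beta$. Every larger trial value gives a point $x_k+\tau s_k$ with $\tau\ge1/\beta$, at which $\tilde F=F$. The scaling made after Lemma 4.3 has a factor between $1/2$ and $2$. Hence (4.5) and (4.12) show that all these trial values violate (2.2), while $\lambda_k$ satisfies it. The next point and matrix are $x_{k+1}$ and $B_{k+1}$.

By induction, the residual is at least $N/2\ge\epsilon D^q/4$ during the first $j_*+K$ iterations. The theorem follows from (3.3). □

Both theorems extend to any $n>4$ by appending identity components to $F$ and zeros to $x_0$. Combining Theorems 2.1 and 4.2 gives the worst-case order for the method of [7].

**Corollary 4.1** *Fix $n\ge4$, parameters with $\eta_k=O(k^{-2})$, and a sufficiently large $M$. Consider all runs of Algorithm 1 with Procedure 1 for which Assumption A holds, $B_0=F'(x_0)$ and $\|F(x_0)\|\le D$. As $D\to\infty$, the largest value of $k(1)$ is $\exp(\Theta(D))$.*

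## 5. Final Remark

Under Assumption A, Broyden's method with the line search of [7] shares the global convergence of damped Newton's method, but it can be exponentially slower. Theorem 4.1 shows that accurate local minimization along the ray does not prevent this. The steps in that theorem reduce $\|F\|^2$ by at least $cD\|y_k\|^2$, so they also pass Griewank's test as stated in [7, (2.2)]. We do not claim that his procedure selects them. Theorem 2.2 shows that the exponential behavior disappears when the line search bounds the sum of the step lengths, and not merely the sum of their squares.

The lower bounds concern $\theta_k=1$ without restarts, and the mapping depends on $D$. The upper bounds count iterations and not the function evaluations spent in backtracking. Our results leave open the worst case in dimensions two and three, for positive definite Jacobians, and for a line search that returns a global minimizer on the ray.
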